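# The approximation threshold of single machine scheduling with job-dependent deterioration and full maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single machine whose maintenance level drops by a job-dependent amount with every job and must stay non-negative. A full maintenance activity restores the maximum level. It takes time $g(x)$, where $x$ is the amount restored and $g$ is non-decreasing. The objective is the total weighted completion time. Luo, Xu, Tong and Lin asked how well the unweighted problem with $g(x)=x$ can be approximated.

We determine the approximation threshold of the general problem: a ratio of $2+\varepsilon$ is achievable in polynomial time for every fixed $\varepsilon>0$, and a ratio of $2-\varepsilon$ is NP-hard. More precisely, fix $\eta\in(0,1]$ and a rational $\rho>1$. On the class of functions $g$ that grow by a factor of at most $\rho$ when $x$ grows by a factor of at most $1+\eta$, the threshold is exactly $\min\{2,\rho\}$. The algorithm also yields a polynomial time approximation scheme for all concave $g$. For $g(x)=x$ we give an efficient approximation scheme, and show that no fully polynomial one exists unless P = NP. For $g(x)=h+x$, with $h$ part of the input, no efficient scheme exists unless FPT = W[1].

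## 1 Introduction

A machine that wears as it works has to be stopped for maintenance, and each stop delays all unfinished jobs. The scheduler must order the jobs and also pack them into the periods between stops.

Qi *et al.* [14] studied the total completion time when stops have a constant duration and the working time between two stops is bounded. They proved strong NP-hardness. Akturk *et al.* [1] analyzed the shortest processing time rule for the same model in the setting of tool changes. When processing times are negligible, constant-duration stops lead to min-weighted-sum bin packing, for which Epstein and Levin [5] gave a polynomial time approximation scheme (PTAS). For the makespan under periodic stops, Ji *et al.* [10] showed that $2$ is the best achievable ratio unless P = NP.

A longer period of use often requires a longer stop. Kubzin and Strusevich [11] considered shop problems with one stop per machine, whose duration is a function of its starting time. Bock *et al.* [3] allowed any number of stops, each lasting in proportion to the wear that the jobs have caused. In this paper the number of stops is unrestricted, and the duration is any non-decreasing function of the wear.

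### 1.1 Problem definition

The input contains a set $\mathcal J$ of $n$ non-preemptive jobs. Job $j$ has a *processing time* $p_j$, a *deterioration* $\delta_j$ and a *weight* $w_j$. The machine has a maximum maintenance level $L=\mathrm{ML}^{\max}$ and an initial level $\mathrm{ML}_0\le L$. All these numbers are non-negative integers, and $\delta_j\le L$.

The *wear* of the machine is $L$ minus its current level, so the initial wear is $\delta_0=L-\mathrm{ML}_0$. Processing job $j$ adds $\delta_j$ to the wear, which may never exceed $L$. A *full maintenance activity* (MA) started at wear $x$ takes time $g(x)$ and resets the wear to zero. The function $g:\{0,\dots,L\}\to\mathbb Z_{\ge0}$ is non-decreasing and is given by an evaluation oracle. Numbers are written in binary, and the input size includes the length of $g(L)$.

We minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$, and denote the problem by $(1|f\mathrm{MA},g|\sum_j w_jC_j)$. We omit $g$ from the notation when $g(x)=x$.

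For $\eta\in(0,1]$, the *jump* $\rho_\eta(g)$ is the least $\rho\ge1$ such that
$$g(y)\le\rho\,g(x)\quad\text{for all integers } 0\le x\le y\le\min\{L,(1+\eta)x\}.$$
It is $\infty$ if there is no such $\rho$.

A PTAS is *efficient* (an EPTAS) if its running time is a function of $\varepsilon$ times a fixed polynomial in the input size. It is *fully polynomial* (an FPTAS) if that function is polynomial in $1/\varepsilon$.

### 1.2 Prior work and our contribution

Bock *et al.* [3] introduced $(1|f\mathrm{MA}|\sum_j C_j)$ and proved it NP-hard. Luo *et al.* [13] proved NP-hardness and gave a $2$-approximation for the variant with partial maintenance. They left the approximability of the full maintenance case open, and identified its interacting bin packing subproblems as the obstacle.

Kumar *et al.* [12] recently studied the durations $g(x)=h+x$ as a model of battery recharging. They obtained a $3$-approximation for the weighted objective when $\mathrm{ML}_0=0$ and all deteriorations are positive. We know of no earlier guarantee for general $g$.

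Our main result is the exact approximation threshold of the general problem.

- For fixed $\varepsilon>0$ and $\eta\in(0,1]$, a polynomial time algorithm achieves the ratio $(1+\varepsilon)\min\{2,\rho_\eta(g)\}$ for every non-decreasing $g$ (Theorem 12).
- For every rational $\rho>1$, the ratio $\min\{2,\rho\}-\varepsilon$ is NP-hard on the class of instances with $\rho_\eta(g)\le\rho$, even with unit weights (Theorem 3).

Thus only jumps of $g$ can prevent an approximation scheme, and they never cost more than a factor of $2$. In particular, there is a PTAS for concave durations (Corollary 13).

We also answer the question of Luo *et al.* in its original setting. For $g(x)=x$ there is an EPTAS, even with weights (Theorem 16), and there is no FPTAS unless P = NP (Theorem 5). Small changes of the model destroy this result. Adding a setup time given in the input excludes an EPTAS unless FPT = W[1] (Theorem 4). Rounding durations up to whole shifts, of a length given in the input, raises the threshold to $2$ (Theorem 3).

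Several of our tools are known. Restarting the schedule in phases and joining the phases by dynamic programming is due to Sitters [16]. We also use enumeration followed by linear programming [8], the linear-algebraic rounding of Bárány and Grinberg [2], the unit places of Shmoys and Tardos [15], and linear grouping [7]. Bin packing with general bin costs was treated in [6].

Two difficulties need further ideas. First, one period between stops may cover arbitrarily many time scales, so a phase cannot be given a bounded time range. We show that Smith's rule suffices on all but a constant number of these scales. Second, rounding overloads some periods, and a job removed from one may have to wait for a very long MA. We round so that every such job is light compared with the weight that also waits in the optimal schedule.

Section 2 contains preliminaries and Section 3 the hardness results. Sections 4 and 5 present the two algorithms, and Section 6 concludes.

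## 2 Preliminaries

A schedule is a sequence of *batches*, each followed by an MA. The MA after the last batch does not affect the cost, and only the first batch may be empty. The *load* $\Delta_b$ of batch $b$ is its total deterioration, including $\delta_0$ if $b=1$.

A *partial schedule* $\sigma$ is a schedule of a subset of the jobs. Its length $|\sigma|$ includes its last MA. Since $g$ is non-decreasing, deleting a job preserves feasibility and delays nothing. Jobs of weight zero can therefore be put at the end, and we assume $w_j\ge1$. We write $p(X)=\sum_{j\in X}p_j$, and similarly $w(X)$ and $\delta(X)$.

In the algorithms, $\varepsilon$ is sufficiently small, $A=1/\varepsilon$ is an integer, and $O(\cdot)$ hides only absolute constants. A ratio with error $O(\varepsilon)$ suffices, since $\varepsilon$ can be rescaled.

Fix an optimal schedule $\sigma^*$, with completion times $C^*_j$ and cost $\mathrm{OPT}$. Its *boundaries* are time $0$ and the ends of its MAs. The *span* of a batch is the interval $[t,t')$ from its start to the end of its MA. Put
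$$W(t)=\sum_{j:\,C_j^*\ge t}w_j,\qquad \mathrm{OPT}[\tau,\tau')=\sum_{j:\,\tau\le C^*_j<\tau'}w_jC^*_j .$$
A *dyadic range* is an interval $[2^k,2^{k+1})$ with $k\in\mathbb Z$.

**Lemma 1.** *Let $t_1<t_2<\cdots$ be positive numbers in distinct dyadic ranges. For some residue $r$ modulo $A$, we have $\sum_{i\equiv r}t_iW(t_i)\le4\varepsilon\,\mathrm{OPT}$.*

*Proof.* We have $\sum_it_iW(t_i)=\sum_jw_j\sum_{i:\,t_i\le C^*_j}t_i\le4\sum_jw_jC^*_j$. Take the cheapest of the $A$ residue classes. ∎

Applying the lemma to $2^{-A},2^{-A+1},\dots$ gives an $r\in\{0,\dots,A-1\}$ for which the *grid* $\mathcal G=\{0\}\cup\{2^{r+kA}:k\ge-1\}$ satisfies
$$\sum_{t\in\mathcal G}tW(t)\le4\varepsilon\,\mathrm{OPT}.\tag{1}$$
The half-open intervals between consecutive grid points are *windows*. The first window ends before time $1$. An interval $[\tau,\tau')$ is *narrow* if $\tau'\le(1+\varepsilon)\tau$. Every window except the first can be divided into at most $A^2$ narrow intervals.

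Let $\Phi(X)$ be the minimum total weighted completion time of a job set $X$ on a machine that needs no maintenance. It is attained by *Smith's order*, that is, by non-decreasing $p_j/w_j$ [17].

**Lemma 2.** *For every job set $X$ and all $0\le\tau<\tau'$,*
$$\Phi(X)\le\tau\,w(X)+\mathrm{OPT}[\tau,\tau')+p(X)\,W(\tau').$$

*Proof.* Process $X$ in the order of $\sigma^*$. Job $j$ then finishes by $\min\{C_j^*,p(X)\}$. The three terms bound the contributions of the jobs with $C_j^*<\tau$, with $\tau\le C^*_j<\tau'$, and with $C^*_j\ge\tau'$. ∎

## 3 Hardness of approximating $(1|f\mathrm{MA},g|\sum_j C_j)$

All instances in this section have $p_j=0$, $w_j=1$ and $\mathrm{ML}_0=L$.

**Theorem 3.** *Fix a rational $\rho>1$, $\eta\in(0,1]$ and $\varepsilon>0$. It is NP-hard to achieve the ratio $\min\{2,\rho\}-\varepsilon$ on instances with $\rho_\eta(g)\le\rho$. It is also NP-hard to achieve the ratio $2-\varepsilon$ for $g(x)=\lceil x/B\rceil$, where $B$ is part of the input.*

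*Proof.* We reduce from Partition [9]: given positive integers $x_1,\dots,x_n$ of sum $2B$, decide whether some subset has sum $B$.

Let $N=\lceil2n/\varepsilon\rceil$, let $k$ be the least integer with $\rho^k\ge2N$, and let $D=2^kB$. Create $n$ small jobs with deteriorations $x_i$ and $N$ big jobs with deterioration $D$. Set $L=ND+B$ and
$$g(x)=1\ \text{ for }x\le B,\qquad g(x)=\rho^i\ \text{ for }2^{i-1}B<x\le2^iB,\ i\ge1.$$
Then $\rho_\eta(g)\le\rho$. Multiplying $g$ by a common denominator makes it integral and changes no ratio.

If some subset has sum $B$, make it the first batch and put all other jobs in the second. The cost is at most $N+n$.

Suppose there is no such subset. If a big job lies outside the last batch, some job waits for an MA of duration at least $g(D)\ge2N$. Otherwise the last batch contains all big jobs, so the earlier batches have total load at least $B$, and hence more than $B$. Their MAs take time at least $\rho$ if there is one such batch, and at least $2$ if there are more. In all cases the cost is at least $\min\{2,\rho\}N$, which exceeds $(\min\{2,\rho\}-\varepsilon)(N+n)$.

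For $g(x)=\lceil x/B\rceil$, use the same argument with $D=2NB$ and $\rho=2$. ∎

**Theorem 4.** *Unless FPT = W[1], there is no EPTAS for $g(x)=h+x$, where $h$ is part of the input.*

*Proof.* Deciding whether exactly $k$ of the positive integers $x_1,\dots,x_n$ sum to $B$ is W[1]-hard with parameter $k$ [4]. We may assume $n\ge2k+2$ and $B<D$, where $D=1+\sum_ix_i$.

Create small jobs with $\delta_i=D+x_i$. Put $B'=kD+B$ and $L=\sum_i\delta_i-B'$, and add one big job of deterioration $L-B'>0$. For a schedule, let $\nu$ be the sum, over all jobs, of the number of MAs preceding the job.

If $k$ numbers sum to $B$, their jobs and the big job form a second batch, and all other jobs fit in the first. This gives $\nu=k+1$.

Conversely, suppose $\nu\le k+1$. The big job shares its batch with at most $k$ small jobs. Since $n-k>k+1$, this is not the first batch. The small jobs outside the first batch have total deterioration at least $B'$, so there are at least $k$ of them. Hence there are exactly $k$, and they share the second batch with the big job. Their total deterioration is therefore exactly $B'$.

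Set $h=2(k+1)L$. The cost of a schedule lies between $h\nu$ and $(h+L)\nu$. The optimum is thus at most $(k+\frac32)h$ for a yes-instance and at least $(k+2)h$ for a no-instance. An EPTAS with $\varepsilon=1/(2k+4)$ would distinguish the two in fixed-parameter time. ∎

**Theorem 5.** *The problem $(1|f\mathrm{MA}|\sum_jC_j)$ is strongly NP-hard, and has no FPTAS unless P = NP.*

*Proof.* Take an instance of 3-Partition [9] with $3m$ positive numbers $x_j<B$ of sum $mB$. Put $D=3Bm^2$, $\delta_j=D+x_j$ and $L=3D+B$. A batch holds at most three jobs.

A yes-instance has a schedule of cost $(9D+3B)\binom m2$. In a no-instance some batch has fewer than three jobs, so at least $9\binom m2+1$ pairs of jobs lie in different batches. Each such pair contributes at least $D$, so the cost is larger. All costs are integers bounded by a polynomial in $m$ and $B$, which also excludes an FPTAS. ∎

## 4 A best possible approximation algorithm for $(1|f\mathrm{MA},g|\sum_jw_jC_j)$

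Fix $\varepsilon$ and $\eta$, and put $\rho=\rho_\eta(g)$ and $\alpha=\min\{2,\rho\}$. The algorithm $\mathcal A_1$ builds a polynomial-size list of partial schedules and concatenates some of them. It does not need to know $\rho$.

### 4.1 Phases

**Lemma 6.** *It suffices to treat instances with $g\ge1$ and $\delta_0=0$.*

*Proof.* Replace $p_j$ by $Mp_j$ and $g$ by $Mg+1$, where $M=4An\,w(\mathcal J)$. This does not increase the jump. A schedule of cost $Z$ gets a cost between $MZ$ and $MZ+n\,w(\mathcal J)$. A ratio $\gamma\le4$ for the new instance therefore gives cost at most $\gamma\,\mathrm{OPT}+\varepsilon$ for the old one. By integrality, this cost is at most $(\gamma+\varepsilon)\mathrm{OPT}$, also when $\mathrm{OPT}=0$.

Next, replace the initial wear by a job with processing time $0$, deterioration $\delta_0$, and weight larger than $4w(\mathcal J)(p(\mathcal J)+ng(L))$. Every $4$-approximate schedule finishes this job at time $0$. As $g\ge1$, the job is then in the first batch, where it acts as the initial wear. ∎

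From now on all batches are non-empty, and each $C_j^*$ lies in the span of the batch of $j$. For a partial schedule $\sigma$, let $C_j^\sigma=\infty$ if $\sigma$ omits $j$. Define
$$\operatorname{cost}(\sigma;a,a')=\sum_jw_j\max\bigl\{0,\ \min\{C^\sigma_j,2a'\}-a\bigr\}.$$

**Lemma 7.** *Let $0=a_0<a_1<\dots<a_z$. Let $\sigma_1,\dots,\sigma_z$ be partial schedules with $|\sigma_i|\le a_i$, where $\sigma_z$ contains all jobs. Concatenating them and keeping only the first copy of each job gives a schedule of cost at most $\sum_i\operatorname{cost}(\sigma_i;a_{i-1},a_i)$.*

*Proof.* Suppose $j$ first occurs in $\sigma_i$, where it finishes at time $C$. In the concatenation it finishes by $\sum_{l<i}a_l+C$. The coefficient of $w_j$ in the stated sum is at least
$$\sum_{1\le l<i}(2a_l-a_{l-1})+C-a_{i-1}=\sum_{l<i}a_l+C.\qquad∎$$

Take the last boundary in each dyadic range that contains a boundary, and apply Lemma 1 to these numbers. The selected residue class, together with $0$ and $|\sigma^*|$, forms the set of *cuts*. A *phase* is an interval $[T,T')$ between consecutive cuts. The boundaries in $(T,T']$ lie in at most $A$ dyadic ranges.

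Call cuts and grid points *marked*. Let $E(T,T')$ be the sum of $tW(t)$ over the marked $t\in[T,T']$. By Lemma 1, Eq. (1) and $W(|\sigma^*|)=0$,
$$\sum_{\text{phases}}E(T,T')\le16\varepsilon\,\mathrm{OPT}.\tag{2}$$

We now fix a phase $[T,T')$ and construct a partial schedule for it. To *guess* a quantity means to try all its possible values. The list of $\mathcal A_1$ consists of all feasible partial schedules obtained from all guesses.

### 4.2 Slots and a linear program

Divide $[T,T')$ in three steps.

1. Cut it at the grid points. A resulting interval with no boundary in its interior is a *gap*. Merge adjacent gaps whose common endpoint is not a boundary. This leaves at most $2A+1$ gaps, all with marked endpoints, and at most $A$ other intervals.
2. Divide each of the other intervals into at most $A^2$ narrow intervals.
3. Cut each of these narrow intervals at its first and last boundary, if it contains any.

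We obtain $K\le3A^3+2A+1$ intervals $[\tau_s,\tau_{s+1})$, $1\le s\le K$, called *slots*. A slot with no boundary in its interior is a *piece*; in particular, every gap is a piece. Each of the other slots is a *block*. A block is narrow and is a union of spans.

We add slot $0=[0,T)$, which also counts as a block although it need not be narrow, and slot $K+1=[T',\infty)$. Let $S_s$ be the set of jobs with $C^*_j$ in slot $s$. The span of a batch before $T'$ either lies in a block or is a union of consecutive pieces.

The following constants are bounded in terms of $\varepsilon$ and $\eta$:
$$q=4(K+2),\qquad H=2A\bigl((A^2+2)(A+1)+q\bigr),\qquad N=(K+1)H(q+1),$$
$$\Lambda=9NA,\qquad Q=\lceil64N\Lambda A/\eta\rceil .$$

**Classes.** For $i\ge0$, let $c_i=(1+\varepsilon)^i$. Let $u_i$ be the largest $x\le L$ with $g(x)\le c_i$, found by binary search; we ignore $i$ if there is no such $x$. The *class* of a batch $b$ of $\sigma^*$ is the least $i$ with $g(\Delta_b)\le c_i$. Writing $c(b)=c_i$ and $u(b)=u_i$, we have
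$$\Delta_b\le u(b),\qquad g(u(b))\le c(b)\le(1+\varepsilon)g(\Delta_b).\tag{3}$$

A batch is *explicit* if it is made of pieces, or if it is among the $H$ batches of highest class in its block, with ties broken arbitrarily. There are at most $(K+1)H$ explicit batches.

Let $G_s$ be the total MA time of $\sigma^*$ in block $s$. If the block has non-explicit batches, let $i_s$ be their highest class. Then
$$c_{i_s}\le2G_s/H.\tag{4}$$
In this case the block has a *pool* $(s,i)$ for each class $i\le i_s$, representing its non-explicit batches of class $i$.

A *container* is a piece, an explicit batch of a block, a pool, or slot $K+1$. Each container belongs to one slot, and $\sigma^*$ puts each job in one container.

**Guesses.** We guess the sequence of pieces and blocks, the grouping of pieces into batches, the number and classes of the explicit batches, and the numbers $i_s$. We also guess upper estimates, correct within a factor of $1+\varepsilon$:

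- $\bar p_s$ of $p(S_s)$ and $\bar w_s$ of $w(S_s)$, for every slot $s$;
- $\bar c_s$ of the sum of $c(b)$ over the non-explicit batches, for every block $s$.

Job $j$ *suits* a container $v$ of slot $s$ if the following conditions hold:

- $p_j\le\bar p_s/Q$ and $w_j\le\bar w_s/Q$;
- $\delta_j\le u(b)/Q$, if $v$ is an explicit batch $b$ or a piece of $b$;
- $\delta_j\le u_i$, if $v$ is a pool $(s,i)$.

At most $Q\bigl(2(K+2)+(K+1)H\bigr)$ jobs do not suit their container in $\sigma^*$. We guess these *fixed* jobs and their containers. All other jobs are *free*. For fixed $\varepsilon$ and $\eta$, the number of guesses is polynomial.

**The program.** A variable $y_{jv}\ge0$ gives the fraction of job $j$ in container $v$. A fixed job may use only its guessed container, and a free job only the containers it suits. Let $Y_{js}$ be the sum of $y_{jv}$ over the containers of slot $s$. For all jobs $j$, slots $s$ and explicit batches $b$, we require
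$$\sum_vy_{jv}=1,\qquad\sum_jp_jY_{js}\le\bar p_s,\qquad\sum_jw_jY_{js}\le\bar w_s,\qquad\sum_{v\text{ of }b}\ \sum_j\delta_jy_{jv}\le u(b).\tag{5}$$

For a pool $v=(s,i)$, call job $j$ *large* if $\delta_j>\varepsilon u_i$. There is a variable $m_v\ge0$, and a variable $z_{vX}\ge0$ for each set $X$ of large jobs with $\delta(X)\le u_i$. These sets have fewer than $A$ members. For every pool $v=(s,i)$ and every block $s$, we require
$$\sum_j\delta_jy_{jv}\le u_im_v,\qquad\sum_Xz_{vX}\le m_v,\qquad\sum_{X\ni j}z_{vX}\ge y_{jv}\ \ (j\text{ large}),\qquad\sum_ic_im_{(s,i)}\le\bar c_s.\tag{6}$$

The program has polynomial size. For the correct guesses $\sigma^*$ gives a feasible solution, with $m_v$ equal to the number of batches in pool $v$. We compute any feasible solution.

### 4.3 Rounding

Number the free jobs $1,2,\dots$ by non-increasing deterioration. Sums over $j\le k$ below range over free jobs.

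The rounding leaves a few jobs attached to explicit batches as *surplus* jobs. All other jobs are *ordinary*.

**Lemma 8.** *In polynomial time we can partition $\mathcal J$ into sets $\hat S_0,\dots,\hat S_{K+1}$, with $Y_{js}>0$ for all $j\in\hat S_s$, such that:*

1. *$p(\hat S_s)\le(1+\varepsilon)^2p(S_s)$ and $w(\hat S_s)\le(1+\varepsilon)^2w(S_s)$.*
2. *For every $k$, at most $\sum_{j\le k}Y_{js}+q$ of the first $k$ free jobs are in $\hat S_s$.*
3. *For each batch $b$ made of pieces, the jobs assigned to its pieces have total deterioration at most $u(b)$, apart from at most $q$ surplus jobs. Each surplus job is free and has $Y_{js'}>0$ for some slot $s'$ after the span of $b$.*

*Proof.* Start with $\hat Y=Y$, and perform the following step for $k=1,2,\dots$. Consider the fractional assignments of the first $k$ free jobs to slots that satisfy two conditions: their support lies in that of $\hat Y$, and in every slot they have the same total count, processing time, weight and deterioration as $\hat Y$ has on these jobs. Replace this part of $\hat Y$ by a vertex of this polytope.

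The polytope is defined by $k+q$ equations. Hence after step $k$, at most $q$ of the first $k$ jobs are split between slots. A job among them that is not split never moves again.

At the end, assign each job to the *earliest* slot in its support. After step $k$, at most $\sum_{j\le k}Y_{js}$ of the first $k$ jobs are wholly in slot $s$, and at most $q$ more can join them. This proves (2).

The final $\hat Y$ has the same slot totals as $Y$. Each of the at most $q$ split jobs suits a container of the slot that receives it. Since $q/Q\le\varepsilon$, this proves (1).

For (3), declare a job assigned to a piece of $b$ to be surplus if its final support contains a slot after $b$. Such a job is split. Every other job assigned to $b$ has its whole support in $b$, because we chose the earliest slot. By Eq. (5), these other jobs have total deterioration at most $u(b)$. ∎

**Lemma 9.** *For each block $s$, we can divide $\hat S_s$ in polynomial time into:*

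- *for each explicit batch $b$ of the block, a batch of load at most $u(b)$ and at most $q+1$ surplus jobs, each of them free and of deterioration at most $u(b)/Q$;*
- *further feasible batches, of total MA time at most $(1+2\varepsilon)\bar c_s+\varepsilon G_s$.*

*Proof.* Fixed jobs stay in their containers. For each container $v$ of the block, create a *place* of index $k$ whenever
$$\Bigl\lceil\sum_{j\le k}y_{jv}\Bigr\rceil>\Bigl\lceil\sum_{j<k}y_{jv}\Bigr\rceil.$$
In that case $y_{kv}>0$, so job $k$ suits $v$. The block has at least $\sum_{j\le k}Y_{js}$ places of index at most $k$.

Set aside the first $q$ free jobs of $\hat S_s$, or all of them if there are fewer. Match the remaining free jobs to the places in order of index. By Lemma 8(2), each job $k$ receives a place of index at most $k$.

Cut the free part of $(y_{jv})_j$, in job order, into consecutive units of mass. The $l$-th unit consists of jobs whose deterioration is at least that of the job in the $(l+1)$-st place of $v$. Let $R_v$ consist of the fixed jobs of $v$ and the jobs in its places other than the first. Since a fixed job can use its own mass, we obtain the following property.

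> $(*)$ The jobs of $R_v$ own disjoint units of the mass $(y_{jv})_j$. Each unit consists of jobs whose deterioration is at least that of its owner.

In particular, $\delta(R_v)\le\sum_j\delta_jy_{jv}$.

*Explicit batches.* If $v$ is an explicit batch $b$, then $R_v$ is the required batch. The job in the first place, if any, becomes surplus. Its deterioration is at most that of the job defining the place, and so at most $u(b)/Q$.

*Pools.* Let $v=(s,i)$. The job in the first place, if any, gets its own batch. We pack $R_v$ into batches of capacity $u_i$ by linear grouping. If $u_i=0$, one batch suffices.

Otherwise $R_v$ contains $n'\le m_v/\varepsilon$ large jobs. Sort them by non-increasing deterioration and form at most $A^2$ groups of $\lceil\varepsilon^2n'\rceil$ jobs, the last possibly smaller. Each of the at most $\varepsilon m_v+1$ jobs of the first group gets its own batch. Round every other large job up to the smallest deterioration in the preceding group, and let it take over the unit of a distinct job of that group. Property $(*)$ then holds for the rounded jobs.

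The rounded jobs have a fractional packing into at most $m_v$ batches. To see this, let $\mu_{jk}$ be the mass of job $j$ in the unit of the rounded job $k$. In each set $X$ with $z_{vX}>0$, independently replace each member $j$ by the size of $k$ with probability $\mu_{jk}/\sum_{X'\ni j}z_{vX'}$, and delete it with the remaining probability. Every resulting multiset of sizes fits in $u_i$. With multiplicities $z_{vX}$, each rounded job is covered once in expectation.

There are at most $A^2$ rounded sizes. A basic optimal fractional packing therefore uses at most $A^2$ patterns, and rounding it up gives at most $m_v+A^2$ batches.

Add the non-large jobs by First Fit. If this opens a new batch, then all batches but one have load above $(1-\varepsilon)u_i$, so there are at most $m_v/(1-\varepsilon)+1$ of them. In all cases, including the batch for the first place, the pool uses at most $(1+2\varepsilon)m_v+A^2+2$ batches. Each has MA time at most $c_i$.

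*Jobs set aside.* Each of these suits some container of the block. If that container is an explicit batch, the job becomes surplus for it. Otherwise the job gets its own batch, with MA time at most $c_{i_s}$.

If the block has no pools, no further batches arise. Otherwise, as $\sum_{i\le i_s}c_i\le(A+1)c_{i_s}$, their MA time is at most
$$(1+2\varepsilon)\bar c_s+\bigl((A^2+2)(A+1)+q\bigr)c_{i_s}.$$
By Eq. (4) and the choice of $H$, the second term is at most $\varepsilon G_s$. ∎

### 4.4 Scheduling the surplus jobs

Omit $\hat S_{K+1}$, and schedule the ordinary jobs of slots $0,\dots,K$ in slot order. A block uses the batches of Lemma 9 in any order. The pieces of a batch together form one batch, with each piece in Smith's order. Empty batches are discarded.

For the surplus jobs of an explicit batch $b$ there are three options:

- **(a)** Make them a new batch directly after the MA of $b$.
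- **(b)** Append them to $b$.
- **(c)** Treat each of them separately: omit it, or insert it anywhere as a batch of its own, splitting an existing batch if necessary.

There are at most $N$ surplus jobs, so $\mathcal A_1$ can try all choices. We analyze the following one. Use (a) if $\rho\ge2$ or if $b$ lies in slot $0$. Otherwise use (b) if $(1+\eta)u(b)\le L$, and (c) if not.

For an explicit batch $b$ outside slot $0$, define a time $e_b\in[T,T']$. If $b$ is made of pieces, $e_b$ is the end of its span. If $b$ lies in a block $s$, then $e_b=\tau_s$. We have $g(\Delta_b)\le e_b$, since blocks $s\ge1$ are narrow. Moreover, every surplus job $j$ of $b$ satisfies
$$p_j\le e_b,\qquad w_j\le2W(e_b)/Q.\tag{7}$$
The first bound holds because $j$ suits a container of a slot ending by $(1+\varepsilon)e_b$. The second holds because $j$ suits a container of a slot starting no earlier than $e_b$. For a batch made of pieces, this is Lemma 8(3).

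Let $\sigma'$ be the partial schedule without the jobs of option (c). Such a job of $b$ is omitted if $\Lambda e_b\ge T'$. Otherwise it is inserted directly before the first job that finishes after time $\Lambda e_b$ in $\sigma'$, or at the end if there is none. Jobs inserted at the same position are ordered by $e_b$. Call the result $\sigma$.

**Lemma 10.** *The partial schedule $\sigma$ is feasible. For some $\beta=(1+O(\varepsilon))\alpha$, the following hold.*

1. *$|\sigma|\le8T'$, and the jobs of $\hat S_0$ finish by $4T$.*
2. *For $1\le s\le K$, the ordinary jobs of $\hat S_s$ finish by $4T+\beta\tau_{s+1}$.*
3. *An ordinary job $j$ of a piece $s$ finishes by $4T+\beta\tau_s+(1+\varepsilon)P_j$. Here $P_j$ is its completion time when the ordinary jobs of that piece run alone in Smith's order.*
4. *A surplus job of a batch $b$ outside slot $0$ either finishes by $2\Lambda e_b$, or is omitted and $T'\le\Lambda e_b$.*

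*Proof.* The surplus jobs of $b$ have total deterioration at most $(q+1)u(b)/Q\le\eta\,u(b)$. Hence the chosen options are feasible. The MA time caused by $b$ in $\sigma'$ is at most $2c(b)$ under (a), $\rho\,c(b)$ under (b), and $c(b)$ under (c).

By Eq. (3) and Lemma 9, each block $s\ge1$ and each batch made of pieces has at most $(1+O(\varepsilon))\alpha$ times its MA time in $\sigma^*$. For slot $0$ the factor is $2+O(\varepsilon)$. Together with Lemma 8(1), this shows that slot $0$ takes time at most $3T$.

For any $t$, the jobs of $\sigma^*$ finishing before $t$ and its MAs ending by $t$ have total duration at most $t$. In $\sigma'$, a piece $s$ is preceded only by jobs of earlier slots, and by the MAs replacing those of $\sigma^*$ that end by $\tau_s$. Put
$$F(t)=3T+(1+O(\varepsilon))\alpha t.$$
By Lemma 8(1), the ordinary jobs of piece $s$ run consecutively, starting by $F(\tau_s)$ and finishing by $F(\tau_{s+1})$. In the same way, a block $s\ge1$ ends by $F(\tau_{s+1})$, and a batch $b$ made of pieces ends by $F(e_b)$. These last two bounds include the MAs and the surplus jobs of options (a) and (b). In particular, these surplus jobs finish by $6e_b$, and $|\sigma'|\le6T'$.

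Now consider option (c). Here $\rho<2$ and $L<(1+\eta)u(b)$, so
$$g(L)\le\rho\,g(u(b))\le4e_b.$$
An insertion adds the job and at most two MAs, and lengthens no existing MA. By Eq. (7), it adds at most $9e_b$ time.

A job finishing at time $C$ in $\sigma'$ is preceded only by insertions with $\Lambda e_b<C$. It is thus delayed by at most $9NC/\Lambda=\varepsilon C$. Similarly, the length grows by at most $\varepsilon T'$. An inserted job of $b$ is preceded only by insertions with $e_{b'}\le e_b$, so it finishes by $\Lambda e_b+9Ne_b\le2\Lambda e_b$. All four statements follow. ∎

### 4.5 The performance ratio

Put $a(0)=0$, and $a(t)=2^{k+4}$ for $t\in[2^k,2^{k+1})$. Then $8t\le a(t)\le16t$, and distinct cuts have distinct values of $a$.

**Lemma 11.** *For every phase $[T,T')$, the list contains a partial schedule $\sigma$ with $|\sigma|\le a(T')$ and*
$$\operatorname{cost}(\sigma;a(T),a(T'))\le(1+O(\varepsilon))\,\alpha\,\mathrm{OPT}[T,T')+O(E(T,T')).$$
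*The list also contains a schedule of all jobs of length at most $8|\sigma^*|$.*

*Proof.* Take $\sigma$ from Lemma 10. Subtracting $a(T)$ cancels the terms $4T$ in that lemma, so slot $0$ contributes nothing. The remaining jobs are of four kinds.

*Ordinary jobs of a slot $1\le s\le K$ that is not a gap.* The slot is narrow, so they contribute at most
$$\beta\tau_{s+1}w(\hat S_s)\le(1+\varepsilon)^3\beta\,\mathrm{OPT}[\tau_s,\tau_{s+1}).$$

*Ordinary jobs of a gap $s$.* Their set $X$ has $w(X)\le2W(\tau_s)$ and $p(X)\le2\tau_{s+1}$. By Lemmas 10(3) and 2, they contribute at most
$$\beta\tau_sw(X)+(1+\varepsilon)\Phi(X)\le(1+\varepsilon)\mathrm{OPT}[\tau_s,\tau_{s+1})+O\bigl(\tau_sW(\tau_s)+\tau_{s+1}W(\tau_{s+1})\bigr).$$
The endpoints of gaps are marked, so these error terms sum to $O(E(T,T'))$.

*Jobs of $\hat S_{K+1}$.* They contribute at most $2a(T')\,w(\hat S_{K+1})\le64T'W(T')$.

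*Surplus jobs outside slot $0$.* By Lemma 10(4) and Eq. (7), a surplus job of $b$ contributes at most $32\Lambda e_b\cdot2W(e_b)/Q$. Since $T\le e_b\le T'$,
$$e_bW(e_b)\le\mathrm{OPT}[T,T')+T'W(T').$$
By the choice of $Q$, all surplus jobs together contribute at most $\varepsilon$ times the right-hand side.

Summing proves the first claim.

For the second, apply the construction with $T=T'=|\sigma^*|$ and $K=0$. The last slot has $\bar w_1=0$, so it receives no job. Option (c) is not used in slot $0$. Hence no job is omitted. ∎

**Theorem 12.** *For fixed $\varepsilon>0$ and $\eta\in(0,1]$, the problem $(1|f\mathrm{MA},g|\sum_jw_jC_j)$ with non-decreasing $g$ can be approximated within $(1+\varepsilon)\min\{2,\rho_\eta(g)\}$ in polynomial time.*

*Proof.* The algorithm $\mathcal A_1$ builds the list and then a directed graph. The nodes are $0$ and the powers of two from $1$ to $32(p(\mathcal J)+ng(L))$. For all nodes $a<a'$ and every listed $\sigma$ with $|\sigma|\le a'$, there is an arc from $a$ to $a'$ of length $\operatorname{cost}(\sigma;a,a')$. The algorithm finds a shortest path from $0$ whose last arc carries a schedule of all jobs, and applies Lemma 7.

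Lemma 11 supplies a path through the nodes $a(T)$ of the cuts $T$. Its second claim supplies a final arc of length zero, from $a(|\sigma^*|)$ to $2a(|\sigma^*|)$. By Eq. (2), the whole path has length at most $(1+O(\varepsilon))\alpha\,\mathrm{OPT}$. ∎

**Corollary 13.** *For every fixed $c\ge1$, there is a PTAS for the non-decreasing functions $g$ such that $g(x)/x^c$ is non-increasing for $x\ge1$. These include all concave non-decreasing $g$, and all polynomials of degree at most $c$ with non-negative coefficients.*

*Proof.* Such a function has $\rho_\eta(g)\le(1+\eta)^c$. Take $\eta=\varepsilon/c$. ∎

## 5 An efficient approximation scheme for $(1|f\mathrm{MA}|\sum_jw_jC_j)$

By Theorem 4, the scheme of Corollary 13 cannot be made efficient in general unless FPT = W[1]. For $g(x)=x$, however, a small job can be given its own batch at a small cost. As a result, only one capacity constraint has to be met exactly. We begin with a rounding lemma for this situation.

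**Lemma 14.** *Suppose each job must be assigned to one of its allowed slots, out of $K$ slots, subject to $k$ constraints*
$$a_0^i+\sum_ja^i_{j,\varphi(j)}\le1\qquad(1\le i\le k)$$
*with non-negative rational coefficients. If a feasible assignment exists, then in time $f(K,k,\varepsilon)$ times a fixed polynomial we can find an assignment $\varphi$ and a set $F$ such that:*

1. *$|F|\le k(K+1)$, and each job of $F$ has at least two allowed slots;*
2. *the first constraint holds, and all left-hand sides are at most $1+\varepsilon$;*
3. *all constraints hold if the jobs of $F$ are left out.*

*Proof.* Disallow every pair $(j,s)$ with some $a^i_{js}>1$. Put $\mu=\varepsilon/(k(K+1))$. The *type* of a job consists of its allowed slots and the numbers $\lfloor a^i_{js}/\mu\rfloor$ for these slots. A pair of a type and a slot is *visible* if one of its numbers is positive. A feasible assignment uses visible pairs for at most $k/\mu$ jobs, so we can guess how often each visible pair is used.

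Let $P$ be the polytope of fractional assignments with these counts. It is a product over the types. Each factor is a transportation polytope and is therefore integral. Compute a vertex $y$ of the intersection of $P$ with the $k$ constraints, and let $F$ be the set of jobs split by $y$.

The minimal face $P'$ of $P$ containing $y$ has dimension at most $k$. Each type meeting $F$ contributes at least one to this dimension, so at most $k$ types meet $F$. The jobs of $F$ have at least $2|F|$ positive variables. Since $y$ is a vertex, these are determined by $|F|$ assignment equations, at most $kK$ counts, and at most $k$ tight constraints. This gives (1).

Let $\varphi$ be a vertex of $P'$ that minimizes the first left-hand side. It is integral, satisfies the first constraint, and agrees with $y$ outside $F$. This gives (3).

Finally, write $a^i_{js}$ as $\mu\lfloor a^i_{js}/\mu\rfloor$ plus a remainder below $\mu$. The first parts have a constant sum on $P$. Passing from $y$ to $\varphi$ increases the sum of the remainders by at most $\mu|F|\le\varepsilon$. This gives (2). ∎

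We now describe the algorithm $\mathcal A_2$. It works on the original instance, without the changes of Lemma 6. If $\delta_0+\delta(\mathcal J)\le L$, Smith's order is optimal, so assume otherwise.

Merging two consecutive batches whose loads fit together delays no job. We may therefore assume that $\Delta_b+\Delta_{b+1}>L$ throughout $\sigma^*$. Then all loads are positive, so each $C_j^*$ lies in the span of its batch. The second batch starts at time at least $1$, and the third after time $L$.

Call batch $1$ *critical* if $\Delta_1\ge L/2$, and batch $2$ critical otherwise. In $\sigma^*$, every batch after the critical one starts at time at least $L/2$.

**Slots.** Guess the grid $\mathcal G$ and which batch is critical. Let $T$ be the least grid point with $T\ge L$. Since $T<2^AL$, at most $2^{A+1}$ batches start before $T$.

If the second batch starts before $T$, guess the window containing its start. Divide this window and the window ending at $T$ into narrow intervals. The rest of $[0,T)$ consists of at most two intervals, again called *gaps*. They have grid points as endpoints and no boundary in their interiors.

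A *slot* is now a pair $s=(b,[\tau_s,\tau_s'))$ of a batch and one of these intervals, such that some job of $b$ has $C^*_j$ in the interval. A gap carries at most one slot. We guess the set of slots and order it by batch and then by time. One further slot, the *tail* $\infty$, holds the jobs with $C^*_j\ge T$, and has $\tau_\infty=T$.

**Constraints.** Consider an assignment of job sets $\hat S_s$ to the slots. Let $\hat\Delta_b$ be the resulting load of batch $b$, including $\delta_0$ if $b=1$. Let $\operatorname{start}(s)$ be the processing time of the slots before $s$ plus the loads of the batches before that of $s$. We require
$$\hat\Delta_b\le L\ \text{ for all }b,\qquad\hat\Delta_1\le L/2\ \text{ if batch 2 is critical};\tag{8}$$
$$\operatorname{start}(s)+p(\hat S_s)\le\tau'_s\ \text{ for }s\ne\infty,\qquad\operatorname{start}(s)\le\tau_s\ \text{ for gap slots with }\tau_s>0;\tag{9}$$
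$$\sum_{s\text{ narrow}}\tau_sw(\hat S_s)\le Z_1,\qquad\sum_{s\text{ gap or tail}}\tau_sw(\hat S_s)\le Z_2.\tag{10}$$
A slot with $\tau_s=0$ is the first slot of batch $1$, and starts at time $0$.

Each $Z_i$ is guessed as the least power of $1+\varepsilon$ that is at least $\varepsilon$ and at least the value of its left-hand side in $\sigma^*$. The assignment given by $\sigma^*$ then satisfies all constraints. By Eq. (1), $Z_2=O(\varepsilon)(\mathrm{OPT}+1)$.

Let $K$ be the number of slots and $k$ the number of constraints. Both are bounded in terms of $\varepsilon$. Put $\mu=\varepsilon/(k(K+1))$, and call job $j$ *big* if $p_j+\delta_j>\mu L$. The jobs with $C_j^*<T$ have $\sum(p_j+\delta_j)\le T+L$, so at most $M=\lceil(2^A+1)/\mu\rceil$ of them are big.

**Lemma 15.** *We can compute a set of big jobs, called candidates, whose size is bounded in terms of $\varepsilon$ and which has the following property. Some assignment puts all other big jobs in the tail, satisfies Eq. (8), and satisfies Eqs. (9) and (10) within a factor of $1+2\varepsilon$.*

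*Proof.* Scale all right-hand sides to $1$. The coefficient of job $j$ in slot $s$ and constraint $i$ has the form $\lambda^i_s\delta_j+\tilde a^i_{js}$, where $\tilde a^i_{js}$ is a non-negative multiple of $p_j$ or $w_j$. Here $\lambda^i_s\ge0$ and $\lambda^i_\infty=0$. In Eq. (8), all $\tilde a^i_{js}$ are zero.

The *signature* of $j$ is the vector of the numbers $\lfloor\min\{2,\tilde a^i_{js}\}M/\varepsilon\rfloor$. For each signature, take as candidates the $M$ big jobs of least deterioration, or all of them if there are fewer.

Start from the assignment of $\sigma^*$. If a big non-candidate lies outside the tail, then some candidate with the same signature lies in the tail. Exchange the two jobs. This does not increase the deterioration terms.

Each job is exchanged at most once, so the two coefficients $\tilde a$ being replaced in a constraint are at most $1$. Equality of signatures implies that each grows by at most $\varepsilon/M$. There are at most $M$ exchanges, which proves the lemma. ∎

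The algorithm $\mathcal A_2$ guesses the slot of each candidate, allows the other big jobs only in the tail, and allows all remaining jobs everywhere. It relaxes Eqs. (9) and (10) by the factor $1+2\varepsilon$. It then applies Lemma 14, with the capacity of the critical batch as the first constraint, and builds a schedule in three steps.

1. Run the slots other than the tail in order, each in Smith's order, with an MA after each batch.
2. For every batch after the critical one, remove its jobs that lie in $F$. Run them directly before that batch, each as a batch of its own.
3. Run the tail jobs as batches of their own, by non-decreasing $(p_j+\delta_j)/w_j$.

It returns the cheapest feasible schedule found over all guesses.

**Theorem 16.** *The algorithm $\mathcal A_2$ is an EPTAS for $(1|f\mathrm{MA}|\sum_jw_jC_j)$.*

*Proof.* One window and the two numbers $Z_i$ have polynomially many possibilities in the input size and $1/\varepsilon$. The number of all other guesses is bounded in terms of $\varepsilon$. This gives the running time.

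Consider the correct guesses. The critical batch is feasible by Lemma 14(2). If batch $2$ is critical, then $\hat\Delta_1\le(1+\varepsilon)L/2\le L$. The later batches are feasible after step 2, by Lemma 14(3).

No job of $F$ is big, so step 2 delays any job by at most $|F|\mu L\le\varepsilon L$. A job moved out of slot $s$ finishes by $\operatorname{start}(s)+\varepsilon L$. The affected slots have $\tau'_s\ge L/2$, and the affected gap slots have $\tau_s\ge L/2$. Hence the time bounds of Eq. (9) remain valid within a factor of $1+O(\varepsilon)$.

The narrow slots therefore cost at most $(1+O(\varepsilon))Z_1$. By the choice of $Z_1$, this is at most $1+O(\varepsilon)$ times their cost in $\sigma^*$, plus $O(\varepsilon)$.

By Lemma 2, a gap slot $s$ costs at most
$$O(\tau_s)\,w(\hat S_s)+\mathrm{OPT}[\tau_s,\tau_s')+2\tau'_sW(\tau'_s).$$

The tail starts by time $3T$. Step 3 uses Smith's order for the lengths $p_j+\delta_j$. In the order of $\sigma^*$, the sum of these lengths up to job $j$ is at most $C^*_j+L$. The tail thus costs at most
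$$\sum_{j\in\hat S_\infty}w_j(3T+L+C_j^*)\le5T\,w(\hat S_\infty)+\mathrm{OPT}[T,\infty).$$

Adding these bounds and using Eqs. (1) and (10) gives a cost of at most
$$(1+O(\varepsilon))\mathrm{OPT}+O(Z_2)+O(\varepsilon)\le(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon).$$
Costs are integers. For small $\varepsilon$, the cost is therefore zero if $\mathrm{OPT}=0$, and at most $(1+O(\varepsilon))\mathrm{OPT}$ otherwise. ∎

## 6 Concluding remarks

Theorems 3 and 12 show that full maintenance with arbitrary non-decreasing durations has approximation threshold $2$, unless P = NP. On the class of durations with jump at most a rational $\rho>1$, the threshold is $\min\{2,\rho\}$. For the proportional durations of [3, 13], Theorems 5 and 16 give an EPTAS and exclude an FPTAS unless P = NP.

The running times of both algorithms depend very steeply on $\varepsilon$, so fast algorithms with moderate ratios remain of interest. The reduction in Theorem 3 uses large numbers, and we do not know whether arbitrary non-decreasing durations admit a PTAS when $L$ is polynomially bounded. Our lower bound also concerns a class of duration functions as a whole; the threshold of an individual function with large jumps may be smaller.
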